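# A centerpoint theorem for facilities with mutual communication

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We locate $p$ new facilities among $n$ existing facilities in $\mathbb R^d$, given nonnegative amounts of travel between new and existing facilities and between pairs of new facilities. The least possible travel across any one hyperplane is the value of a minimum cut. We prove that a single placement comes within a factor $O(d^3)$ of this value for all hyperplanes at once, whatever $n$ and $p$ are. No factor below $d$ is possible.

The proof uses a fixed point theorem. For fixed $d$ and rational data, we also give a polynomial-time algorithm that attains the factor $O(d\log 2p)$.

KEY WORDS & PHRASES: *location theory, mutual communication, centerpoint, minimum cut.*

## 1. INTRODUCTION

Let $V=\{v_1,\dots,v_n\}\subset\mathbb R^d$ be the distinct locations of the existing facilities, and let $P=\{1,\dots,p\}$ index the new facilities. The amount of travel between $v_i$ and $j$ is $\alpha_{ij}\ge0$, and that between $j$ and $k$ is $\beta_{jk}=\beta_{kj}\ge0$. For a closed halfspace $H$ and $X\subseteq P$, put

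$$W_H(X)=\sum_{j\in X}\sum_{v_i\notin H}\alpha_{ij}+\sum_{j\notin X}\sum_{v_i\in H}\alpha_{ij}+\sum_{j\in X}\sum_{k\notin X}\beta_{jk}.$$

A *placement* is a sequence $x=(x_1,\dots,x_p)$ of points of $\mathbb R^d$, which may coincide. Its *traffic* across the boundary of $H$, and the least possible such traffic, are

$$T_H(x)=W_H(\{j:x_j\in H\}),\qquad \lambda_H=\min_{X\subseteq P}W_H(X).$$

We ask whether some placement makes $T_H(x)$ nearly as small as $\lambda_H$ for every $H$.

The question comes from a theorem of KOLEN [8]. On a tree, the least total travelled distance equals the sum, over the edges, of the length of the edge times the least possible traffic on it. Hence one placement minimizes the traffic on every edge, and it is optimal for all edge lengths. Related cut methods are due to PICARD & RATLIFF [12] and, for median spaces, to CHEPOI [2]. In $\mathbb R^d$ the hyperplanes take the place of the edges. For $d=1$, Kolen's theorem answers our question with factor 1. For $p=1$, the centerpoint theorem of RADO [14] answers it with factor $d$. We have not found the general question in the literature.

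Minimizing Euclidean distance does not help. Tie one new facility to $(-1,0)$ and $(1,0)$ with weight 1 and to $(0,1)$ with a small weight $\varepsilon$. Its best location lies strictly above the horizontal axis, so some halfplane has $T_H=2$ and $\lambda_H=\varepsilon$.

The closest general results concern 0-extensions and vertex sparsifiers. They treat one distance function at a time (CALINESCU, KARLOFF & RABANI [1], LEE & NAOR [9]), or they give a random placement that is good for each cut in expectation (MOITRA [10], ENGLERT et al. [4]). Since $T_H$ is not convex, averaging a random placement need not give a good one. Hierarchical decompositions (RÄCKE [13]) do treat all cuts at once, but a single tree that represents all cuts must in general lose a factor logarithmic in the number of vertices. See HAJIAGHAYI [6] for the tight bound.

In Section 2 we obtain a factor that depends on the dimension alone. In Section 3 we give an algorithm, polynomial for fixed $d$, whose factor grows logarithmically with $p$.

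## 2. BOUNDING THE TRAFFIC ACROSS ALL HYPERPLANES

Consider first a single new facility. Let $\mathcal S$ be the finite family of all sets $V\cap H$. For each $S\in\mathcal S$, fix an affine function $h_S$ with $h_S\ge1$ on $S$ and $h_S\le-1$ on $V\setminus S$. Note that $\mathcal S$ is closed under complementation.

Let $\pi$ be a probability measure on $V$. Any $d+1$ sets $S\in\mathcal S$ with $\pi(S)>d/(d+1)$ have a common element. By Helly's theorem, the convex hulls of all these sets have a common point, called a *centerpoint* of $\pi$. It lies in $\operatorname{conv}V$, and every closed or open halfspace containing it has mass at least $1/(d+1)$. If $x_1$ is a centerpoint of the normalized weights $\alpha_{i1}$, it follows that $T_H(x)\le d\lambda_H$ for all $H$.

Our main result extends this to any number of communicating facilities.

THEOREM 1. *There is an absolute constant $c$ such that, for all $d,n,p$, all $V\subset\mathbb R^d$ and all nonnegative weights, some placement $x$ in $\operatorname{conv}V$ satisfies*

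$$T_H(x)\le c\,d^3\lambda_H\quad\text{for every closed halfspace }H.$$

*The factor $cd^3$ cannot be replaced by a number less than $d$, even for $p=1$.*

The proof needs some notation and four lemmas. The first two lemmas spread each new facility fractionally over $V$. The third groups the new facilities into clusters, and the fourth puts each cluster at a centerpoint.

Let $N=V\cup P$. Write $w(u,u')$ for the travel between distinct $u,u'\in N$, with $w=0$ on pairs in $V$ and $w(u,u)=0$. Extend $w$ additively to pairs of disjoint sets, and put $W(A)=w(A,N\setminus A)$. A set *separates* two elements if it contains exactly one of them. For each $S\in\mathcal S$, fix $A_S\subseteq N$ minimizing $W$ subject to $A_S\cap V=S$, and put $\lambda(S)=W(A_S)$. Thus $\lambda_H=\lambda(V\cap H)$.

An *assignment* $\mu$ gives each $u\in N$ a probability measure $\mu_u$ on $V$, where $\mu_v$ is the point mass at $v$ for $v\in V$. Writing $\|\cdot\|$ for the $\ell_1$-norm, define

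$$\Delta(u,u')=\tfrac12\|\mu_u-\mu_{u'}\|,\qquad \ell_j=\sum_{u\in N}w(j,u)\Delta(j,u),$$

$$m_u(S)=\mu_u\{v\in V: A_S\text{ separates }u\text{ and }v\}.$$

We have $m_v(S)=0$ for $v\in V$. The quantity that we shall control is

$$q_S(\mu)=\sum_{j\in P}\ell_j\,m_j(S)=\sum_{\{u,u'\}\subseteq N}w(u,u')\,\Delta(u,u')\,\bigl(m_u(S)+m_{u'}(S)\bigr).\tag{2.1}$$

It measures how much $\mu$ varies where it disagrees with $A_S$. Put $Q=544(d+1)$.

We first bound a weighted sum of the $q_S$. The construction follows the Whitney-type extension of LEE & NAOR [9]. Its geometric input is the sampling argument of CLARKSON [3], in the form given by GÄRTNER & WELZL [5].

LEMMA 1. *There is an assignment $\mu(\nu)$, depending continuously on $\nu\in(0,\infty)^{\mathcal S}$, such that*

$$\sum_S\nu_S\,q_S(\mu(\nu))\le Q\sum_S\nu_S\,\lambda(S).$$

PROOF. For $u\in N$, let $\chi_u(S)=1$ if $u\in A_S$ and $\chi_u(S)=-1$ otherwise. For $y\in\mathbb R^d$, let $\chi_y(S)=1$ if $h_S(y)>0$ and $\chi_y(S)=-1$ otherwise. The two definitions agree on $V$, and distinct points of $V$ have distinct sign vectors. For $a,b\in P\cup\mathbb R^d$ put

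$$\rho(a,b)=\sum_{S:\,\chi_a(S)\ne\chi_b(S)}\nu_S,\qquad r_a=\min_{v\in V}\rho(a,v).$$

Then $\rho$ is a pseudometric, and whether $r_a=0$ does not depend on $\nu$.

For $y\in\mathbb R^d$ we define a probability measure $\kappa_y$ on $V$. If $r_y=0$, it is the point mass at the unique $v$ with $\chi_v=\chi_y$. Otherwise $\kappa_y(v)$ is proportional to $(2r_y-\rho(y,v))^+$. This measure is continuous in $\nu$. For $v$ in its support and any $u\in N$,

$$\rho(u,v)\le\rho(u,y)+2r_y\le3\rho(u,y)+2r_u.\tag{2.2}$$

For $u\in N$ and $\mathcal A\subseteq\mathcal S$, consider the polyhedron

$$K_u(\mathcal A)=\{y\in\mathbb R^d:\chi_u(S)h_S(y)\ge1\text{ for all }S\in\mathcal A\}.$$

If it is nonempty, let $y_u(\mathcal A)$ be its unique point of least Euclidean norm. For $t>0$, let the random family $\mathcal A_t$ contain each $S$ independently with probability $1-e^{-t\nu_S}$. We claim that

$$\mathbb E\bigl[\rho(u,y_u(\mathcal A_t));\,K_u(\mathcal A_t)\ne\emptyset\bigr]\le(d+1)/t,\tag{2.3}$$

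where the integrand is taken to be zero outside the indicated event.

Call $S$ *violated* for $\mathcal A$ if $K_u(\mathcal A)\neq\emptyset$ and $\chi_u(S)h_S(y_u(\mathcal A))<1$. This forces $S\notin\mathcal A$. Call $S\in\mathcal A$ *critical* if it is violated for $\mathcal A\setminus\{S\}$.

If $K_u(\mathcal A)=\emptyset$, Helly's theorem gives $\mathcal B\subseteq\mathcal A$ with $|\mathcal B|\le d+1$ and $K_u(\mathcal B)=\emptyset$. Otherwise, apply Helly's theorem to the constraints of $\mathcal A$ together with the open ball of all points of smaller norm than $y_u(\mathcal A)$. This gives $\mathcal B\subseteq\mathcal A$ with $|\mathcal B|\le d$ and $y_u(\mathcal B)=y_u(\mathcal A)$. In both cases every critical set belongs to $\mathcal B$, so there are at most $d+1$ of them. By independence,

$$\Pr(S\text{ is critical for }\mathcal A_t)=(e^{t\nu_S}-1)\Pr(S\text{ is violated for }\mathcal A_t).$$

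Since $e^{t\nu_S}-1\ge t\nu_S$, the violated sets have expected total $\nu$-weight at most $(d+1)/t$. Every $S$ on which $u$ and $y_u(\mathcal A_t)$ have different signs is violated. This proves (2.3).

Now define a measure on $V$ of mass at most 1 by

$$\eta_{u,t}=\mathbb E\bigl[\kappa_{y_u(\mathcal A_t)};\,K_u(\mathcal A_t)\ne\emptyset\bigr].$$

With probability $e^{-t\rho(u,u')}$, the signs of $u$ and $u'$ agree on all of $\mathcal A_t$, and then $K_u(\mathcal A_t)=K_{u'}(\mathcal A_t)$. Also $v\in K_v(\mathcal A_t)$ for every $v\in V$. Hence

$$\|\eta_{u,t}\|\ge e^{-tr_u},\qquad\|\eta_{u,t}-\eta_{u',t}\|\le2t\rho(u,u').\tag{2.4}$$

If $r_u=0$, let $\mu_u$ be the point mass at the $v\in V$ with $\chi_v=\chi_u$. If $r_u>0$, let

$$\tilde\mu_u=\int_{1/(er_u)}^{1/r_u}\eta_{u,t}\,\frac{dt}t,\qquad \mu_u=\tilde\mu_u/\|\tilde\mu_u\|.$$

By (2.4), $\|\tilde\mu_u\|\ge1/e$. The polyhedra $K_u(\mathcal A)$ and the points $y_u(\mathcal A)$ do not depend on $\nu$, so this assignment is continuous in $\nu$.

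We need two estimates. First, (2.2) and (2.3) give

$$\sum_S\nu_Sm_u(S)=\sum_{v\in V}\mu_u(v)\rho(u,v)\le\bigl(3e(e-1)(d+1)+2\bigr)r_u\le16(d+1)r_u,\tag{2.5}$$

which also holds if $r_u=0$. Second,

$$\max(r_u,r_{u'})\,\Delta(u,u')\le17\rho(u,u').\tag{2.6}$$

To see this, let $r=r_u\ge r_{u'}$ and $\delta=\rho(u,u')$. The case $\delta\ge r/2$ is trivial. Otherwise $r_{u'}\ge r-\delta>r/2$, so $\ln(r/r_{u'})\le2\delta/r$. The symmetric difference of the two intervals of integration therefore has $dt/t$-measure at most $4\delta/r$. On their intersection $t\le1/r$, so (2.4) yields $\|\tilde\mu_u-\tilde\mu_{u'}\|\le6\delta/r$. Consequently

$$\Delta(u,u')\le\|\tilde\mu_u-\tilde\mu_{u'}\|/\|\tilde\mu_u\|\le6e\delta/r,$$

which proves (2.6). Combining (2.1), (2.5) and (2.6), we obtain

$$\sum_S\nu_Sq_S(\mu)\le544(d+1)\sum_{\{u,u'\}}w(u,u')\rho(u,u')=Q\sum_S\nu_S\lambda(S).$$

Q.E.D.

The functions $q_S$ need not be convex, so we cannot pass to individual bounds by the minimax theorem. We use continuity instead, through the fixed point map of NASH [11].

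LEMMA 2. *There is an assignment $\mu$ with $q_S(\mu)\le Q\lambda(S)$ for every $S\in\mathcal S$.*

PROOF. Fix $\varepsilon>0$. For a probability vector $\xi$ on $\mathcal S$, put

$$\nu_S=\xi_S+\varepsilon,\qquad z_S=q_S(\mu(\nu))-Q\lambda(S),\qquad \bar z=\sum_S\xi_Sz_S.$$

By Lemma 1, $\bar z\le-\varepsilon\sum_Sz_S\le\varepsilon Q\sum_S\lambda(S)$. Let $G=\sum_S(z_S-\bar z)^+$. The map

$$\xi_S\mapsto\frac{\xi_S+(z_S-\bar z)^+}{1+G}$$

sends the simplex continuously into itself, so by Brouwer's theorem it has a fixed point. There $G\xi_S=(z_S-\bar z)^+$ for all $S$. Some $S$ has $\xi_S>0$ and $z_S\le\bar z$, whence $G=0$. Thus $z_S\le\bar z\le\varepsilon Q\sum_{S'}\lambda(S')$ for every $S$. The set of assignments is compact and each $q_S$ is continuous, so we may let $\varepsilon\to0$. Q.E.D.

A *clustering* is an ordered partition of $P$ into nonempty sets, called clusters. For a cluster $C$, let $\operatorname{out}(C)$ be its total travel with later clusters. Let $\operatorname{in}(C)$ be its total travel with earlier clusters and with $V$. Write $\ell(C)=\sum_{j\in C}\ell_j$.

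The next lemma uses level sets as in KLEINBERG & TARDOS [7], with entire samples as labels.

LEMMA 3. *There is a number $B=O(d)$, depending only on $d$, such that for every assignment $\mu$ there is a clustering in which each cluster $C$ satisfies*

(i) $|\mu_j(S)-\mu_k(S)|\le1/8$ *for all $j,k\in C$ and $S\in\mathcal S$;*

(ii) $\operatorname{out}(C)\le B\,\ell(C)$.

PROOF. For $\sigma\in V^s$, let $\sigma(S)$ be the fraction of its entries that lie in $S$, and put $D_j(\sigma)=\max_{S\in\mathcal S}|\sigma(S)-\mu_j(S)|$. The family $\mathcal S$ has Vapnik–Chervonenkis dimension at most $d+1$. Hence, by [15, Theorem 8.3.23], the expectation of $D_j$ under the product measure $\mu_j^s$ is at most $c_0\sqrt{(d+1)/s}$, where $c_0$ is an absolute constant. Choose $s=O(d)$ so that this is at most $1/32$, and put

$$B=2s+16,\qquad g_j(\sigma)=\mu_j^s(\sigma)\,\bigl(1-16D_j(\sigma)\bigr)^+.$$

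We have $\|\mu_j^s-\mu_k^s\|\le2s\Delta(j,k)$ and $|D_j-D_k|\le\Delta(j,k)$. Therefore

$$\sum_\sigma g_j(\sigma)\ge\tfrac12,\qquad\sum_\sigma|g_j(\sigma)-g_k(\sigma)|\le B\Delta(j,k).$$

We choose the clusters one at a time. Let $R\neq\emptyset$ be the set of new facilities not yet in a cluster. For $\tau>0$ put $C_{\sigma,\tau}=\{j\in R:g_j(\sigma)>\tau\}$. All members of this set have $D_j(\sigma)<1/16$, so it satisfies (i). Moreover,

$$\sum_\sigma\int_0^\infty w(C_{\sigma,\tau},R\setminus C_{\sigma,\tau})\,d\tau\le B\sum_{\{j,k\}\subseteq R}w(j,k)\Delta(j,k)\le\tfrac B2\,\ell(R)\le B\sum_\sigma\int_0^\infty\ell(C_{\sigma,\tau})\,d\tau.$$

The pairs $(\sigma,\tau)$ with $C_{\sigma,\tau}\neq\emptyset$ have positive measure. Hence some nonempty $C=C_{\sigma,\tau}$ has $w(C,R\setminus C)\le B\ell(C)$. We take it as the next cluster. Q.E.D.

LEMMA 4. *Suppose that each cluster $C$ of a clustering is given a nonnegative measure $\theta_C$ on $V$ with*

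$$M_C:=\|\theta_C\|+\operatorname{in}(C)\ge2\operatorname{out}(C).$$

*Then there is a placement $x$ in $\operatorname{conv}V$ with the following property. If $H$ is a closed halfspace, $S=V\cap H$, and $A$ is the union of $S$ and any collection of clusters, then*

$$T_H(x)\le(3d+4)\bigl(W(A)+\Theta(A)\bigr),$$

*where $\Theta(A)=\sum_{C\subseteq A}\theta_C(V\setminus S)+\sum_{C\not\subseteq A}\theta_C(S)$.*

PROOF. Call the singletons of $V$ and the clusters *blocks*, and put the singletons first in the order. Let $\pi_{\{v\}}$ be the point mass at $v$. For the clusters, in order, define probability measures by

$$M_C\,\pi_C=\theta_C+\sum_{C'\text{ before }C}w(C',C)\,\pi_{C'},\tag{2.7}$$

where $C'$ ranges over blocks. If $M_C=0$, let $\pi_C$ be the point mass at $v_1$. Put all members of $C$ at one centerpoint of $\pi_C$.

Given $H$ and $A$, let $a_C$ be the $\pi_C$-mass of the points of $V$ that $A$ separates from the block $C$. This is zero for the singletons of $V$. Evaluate (2.7) on this set of points. The measure $\pi_{C'}$ gives it mass $a_{C'}$ if $A$ does not separate $C'$ from $C$, and mass at most 1 otherwise. Summing over the clusters, we find

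$$\sum_CM_Ca_C\le\Theta(A)+W(A)+\sum_C\operatorname{out}(C)\,a_C.$$

Since $\operatorname{out}(C)\le M_C/2$, this gives $\sum_CM_Ca_C\le2(W(A)+\Theta(A))$.

Call a cluster *misplaced* if it is contained in $A$ but located outside $H$, or disjoint from $A$ but located in $H$. By the centerpoint property, a misplaced cluster has $a_C\ge1/(d+1)$. Also $W(C)=\operatorname{in}(C)+\operatorname{out}(C)\le\frac32M_C$. A pair counted in $T_H(x)$ is separated by $A$ or has an end in a misplaced cluster. Hence

$$T_H(x)\le W(A)+\tfrac32(d+1)\sum_CM_Ca_C\le(3d+4)\bigl(W(A)+\Theta(A)\bigr).$$

Q.E.D.

PROOF OF THEOREM 1. Take $\mu$ from Lemma 2 and a clustering from Lemma 3. Put $\theta_C=2B\sum_{j\in C}\ell_j\mu_j$. By (ii), $\|\theta_C\|\ge2\operatorname{out}(C)$, so Lemma 4 supplies a placement $x$.

Fix $H$, and write $S=V\cap H$, $f_u=\mu_u(S)$, $m_u=m_u(S)$ and $q=q_S(\mu)$. Thus $m_u=1-f_u$ for $u\in A_S$, and $m_u=f_u$ otherwise. Let $A$ be the union of $S$ and all clusters having a member with $f_j\ge1/2$. By (i), $f\ge3/8$ on $A$, while $f<1/2$ outside $A$.

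Call a cluster *undecided* if one of its members has $1/4\le f_j\le3/4$. By (i), all its members then have $1/8\le f_j\le7/8$, and so $m_j\ge1/8$. Call an element of $N$ *decided* if it lies in no undecided cluster. By (i) again, a decided element has $f_u>3/4$ if it is in $A$, and $f_u<1/4$ if it is not.

We now bound $W(A)$. The pairs joining two different undecided clusters have total weight at most

$$\sum_{C\text{ undecided}}\operatorname{out}(C)\le B\sum_{C\text{ undecided}}\ell(C)\le8Bq.$$

Every other pair $\{u,u'\}$ separated by $A$ has a decided end, so $|f_u-f_{u'}|>1/8$. Those pairs that are also separated by $A_S$ have total weight at most $\lambda(S)$. For the rest, $|m_u-m_{u'}|=|f_u-f_{u'}|$, so both $m_u+m_{u'}$ and $\Delta(u,u')$ exceed $1/8$. By (2.1), their total weight is at most $64q$. Thus

$$W(A)\le\lambda(S)+(8B+64)q.$$

Next consider the $\mu_j$-mass of the points of $V$ that $A$ separates from $j$. If $j$ is decided, it equals $\min(f_j,1-f_j)\le m_j$. Otherwise it is at most $1\le8m_j$. Hence $\Theta(A)\le16Bq$. Lemmas 2 and 4 now give

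$$T_H(x)\le(3d+4)\bigl(1+(24B+64)Q\bigr)\lambda_H.$$

As $B$ and $Q$ are $O(d)$, the upper bound follows.

For the lower bound, let $V$ be the vertex set of a $d$-simplex, let $p=1$, and let all $\alpha_{i1}=1$. Any point $x_1$ has a positive barycentric coordinate $b_i(x_1)$. The halfspace $H=\{y:b_i(y)\ge b_i(x_1)\}$ contains $x_1$ and at most one point of $V$. So $T_H(x)\ge d$ and $\lambda_H\le1$. Q.E.D.

Theorem 1 gives an approximate form of Kolen's formula in $\mathbb R^d$. The edge lengths are replaced by a nonnegative Borel measure $\gamma$ on the closed halfspaces. Assume that

$$\operatorname{dist}_\gamma(y,y')=\gamma\{H:H\text{ separates }y\text{ and }y'\}$$

is always finite, and let

$$F_\gamma(x)=\sum_{i,j}\alpha_{ij}\operatorname{dist}_\gamma(v_i,x_j)+\tfrac12\sum_{j,k}\beta_{jk}\operatorname{dist}_\gamma(x_j,x_k).$$

COROLLARY 1. *The placement $x$ of Theorem 1 satisfies, for every such $\gamma$,*

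$$\int\lambda_H\,d\gamma(H)\le\inf_{x'}F_\gamma(x')\le F_\gamma(x)\le c\,d^3\int\lambda_H\,d\gamma(H).$$

PROOF. Every placement $x'$ has $F_\gamma(x')=\int T_H(x')\,d\gamma(H)$ and $T_H(x')\ge\lambda_H$. Now apply Theorem 1. Q.E.D.

The placement does not depend on $\gamma$. In particular, it is within the factor $cd^3$ of optimal at the same time for the Euclidean distance and for the rectilinear distance in every orientation. It remains so if arbitrary nonnegative tolls are charged for crossing finitely many hyperplanes.

## 3. AN ALGORITHM FOR FIXED DIMENSION

Lemma 2 does not provide an efficient construction. At the price of a factor depending on $p$, we can instead find a clustering directly and apply Lemma 4 with all $\theta_C=0$. We split clusters under a logarithmic budget, a device familiar from RÄCKE [13].

Put $L=\log_2(2p)$. Let $R$ be the set of new facilities not yet located. For nonempty $C\subseteq R$, write

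$$\operatorname{in}_R(C)=w(C,N\setminus R),\qquad\operatorname{out}_R(C)=w(C,R\setminus C),\qquad\varphi(C)=\frac{\log_2(p/|C|)}{2L}.$$

Call $C$ *admissible* if $\operatorname{out}_R(C)\le\varphi(C)\operatorname{in}_R(C)$. Note that $0\le\varphi\le1/2$ and that $R$ itself is admissible.

ALGORITHM.

*Initialize:* List $\mathcal S$ and compute a minimum cut $A_S$ for each $S\in\mathcal S$. Set $R:=P$.

*Iterate:*

1. Set $C:=R$.
2. While some $A_S$ splits $C$ into two nonempty parts, at least one of them admissible, replace $C$ by an admissible part.
3. Make $C$ the next cluster. Compute $\pi_C$ from (2.7) with $\theta_C=0$, and put the members of $C$ at one centerpoint of $\pi_C$.
4. Set $R:=R\setminus C$. Stop if $R$ is empty, and return to step 1 otherwise.

THEOREM 2. *For fixed $d$ and rational data, the algorithm runs in polynomial time. Its placement satisfies*

$$T_H(x)\le(3d+4)(6\log_2p+7)\,\lambda_H\quad\text{for every closed halfspace }H.$$

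PROOF. Every cluster is admissible when it is chosen. Hence $\operatorname{in}(C)\ge2\operatorname{out}(C)$, and $x$ is the placement constructed in Lemma 4.

Fix $S=V\cap H$. Suppose that $A_S$ splits a cluster $C$ into nonempty parts $C_1,C_2$ with $|C_1|\le|C_2|$, and put $b_C=w(C_1,C_2)$. Let $R$ be as it was when $C$ was chosen. Neither part is admissible, while $\varphi(C_1)\ge\varphi(C)+1/(2L)$ and $\varphi(C_2)\ge\varphi(C)$. Therefore

$$\operatorname{out}_R(C)+2b_C=\operatorname{out}_R(C_1)+\operatorname{out}_R(C_2)\ge\varphi(C)\operatorname{in}_R(C)+\frac{\operatorname{in}_R(C_1)}{2L}.$$

Since $C$ is admissible, $\operatorname{in}_R(C_1)\le4Lb_C$. Furthermore,

$$w(C_1,R\setminus C)=\operatorname{out}_R(C)-\operatorname{out}_R(C_2)+b_C\le\varphi(C)\operatorname{in}_R(C_1)+b_C\le(2L+1)b_C.$$

Adding these bounds gives $w(C_1,N\setminus C)\le(6L+1)b_C$.

Form $A$ from $A_S$ by moving $C_1$ to the side of $C_2$ in every split cluster. The pairs counted by $b_C$ are no longer separated. Every newly separated pair joins some $C_1$ to an element outside its cluster. Since $\sum_Cb_C\le\lambda(S)$, we obtain

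$$W(A)\le\lambda(S)+6L\sum_Cb_C\le(6L+1)\lambda(S).$$

Lemma 4 with $\Theta(A)=0$ gives the stated bound.

For fixed $d$, the family $\mathcal S$ has $O(n^d)$ members. It can be listed by adding the points of $V$ one at a time and testing separability by linear programming. Each $A_S$ requires one minimum cut in a network with $p+2$ nodes. There are at most $p$ clusters, and step 2 makes fewer than $p$ replacements for each. After the weights are scaled to integers, the product of the positive numbers $M_C$ is a common denominator for all the measures $\pi_C$, so these have polynomial size. Finally, a centerpoint is a common point of at most $|\mathcal S|$ convex hulls and is found by one linear program. Q.E.D.

For $p=1$ the algorithm returns a centerpoint of the weights $\alpha_{i1}$, which on a line is a weighted median. We do not know whether a factor independent of $n$ and $p$ can be attained in polynomial time for every fixed $d$. Nor do we know whether Theorem 1 holds with the factor $d$, as it does when $p=1$ or $d=1$.

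## REFERENCES

[1] CALINESCU, G., H. KARLOFF & Y. RABANI, *Approximation algorithms for the 0-extension problem,* SIAM J. Comput. 34, 358–372 (2005).

[2] CHEPOI, V., *A multifacility location problem on median spaces,* Discrete Appl. Math. 64, 1–29 (1996).

[3] CLARKSON, K.L., *Las Vegas algorithms for linear and integer programming when the dimension is small,* J. ACM 42, 488–499 (1995).

[4] ENGLERT, M., A. GUPTA, R. KRAUTHGAMER, H. RÄCKE, I. TALGAM-COHEN & K. TALWAR, *Vertex sparsifiers: new results from old techniques,* SIAM J. Comput. 43, 1239–1262 (2014).

[5] GÄRTNER, B. & E. WELZL, *A simple sampling lemma: analysis and applications in geometric optimization,* Discrete Comput. Geom. 25, 569–590 (2001).

[6] HAJIAGHAYI, M., *One tree for all cuts: tight bounds and polynomial-time constructions,* arXiv:2612.47002.

[7] KLEINBERG, J. & É. TARDOS, *Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields,* J. ACM 49, 616–639 (2002).

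[8] KOLEN, A., *The p-median problem with mutual communication on a tree,* Mathematisch Centrum, Amsterdam, Report BW 114/79 (1979).

[9] LEE, J.R. & A. NAOR, *Extending Lipschitz functions via random metric partitions,* Invent. Math. 160, 59–95 (2005).

[10] MOITRA, A., *Approximation algorithms for multicommodity-type problems with guarantees independent of the graph size,* Proc. 50th IEEE FOCS, 3–12 (2009).

[11] NASH, J., *Non-cooperative games,* Ann. of Math. 54, 286–295 (1951).

[12] PICARD, J.C. & H.D. RATLIFF, *A cut approach to the rectilinear distance facility location problem,* Opns. Res. 26, 422–433 (1978).

[13] RÄCKE, H., *Minimizing congestion in general networks,* Proc. 43rd IEEE FOCS, 43–52 (2002).

[14] RADO, R., *A theorem on general measure,* J. London Math. Soc. 21, 291–300 (1946).

[15] VERSHYNIN, R., *High-Dimensional Probability,* first edition, Cambridge University Press (2018).
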